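# Worst-Case Timing for Linearized Spreading Processes over Directed Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much the timing of contacts can accelerate a spreading process when the fraction of time each contact is active is fixed. We study the linearized SIS model on $n$-node directed networks whose arcs are independent aggregated Markov processes. For homogeneous rates, we first construct networks on which all exponential inter-switching times give growth rate $O(\log n)$, while three hidden states per arc give at least $n^{3/20}/2$. We then show that, for every strongly connected aggregated network, the worst growth rate over all timings is within a factor $O(\log n)$ of the mean Perron root of one explicit $n\times n$ random matrix. Next, we determine how large this rate can be when the aggregated network has Perron root at most $r$, up to constant factors for $2\le r\le n^{1-\varepsilon}$ with $\varepsilon>0$ fixed. The answer is $\Theta(n^{1/6})$ for $r=2$. In general, its exponent is piecewise linear in $\log r/\log n$, with infinitely many pieces. Finally, for heterogeneous rates, we give a stability condition that holds for all timings and contains no variance term.

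## 1 Introduction

Epidemic thresholds relate the fate of an infection to the structure of a contact network. On a static network, the linearized susceptible-infected-susceptible (SIS) model is stable exactly when the ratio of recovery rate to infection rate exceeds the Perron root of the adjacency matrix [2], [3]. Real contacts switch on and off, often in bursts [4], and frequently only their time averages are known. These averages form the *aggregated network*.

Ogura and Preciado [1] modeled general inter-switching times by letting each link be a function of its own hidden Markov process. They obtained sufficient stability conditions that depend only on the aggregated network, and hence hold for every timing. For undirected networks, they bound the mean Perron root of a snapshot. For directed networks, they bound the mean matrix measure, which discards the orientation of the arcs.

Several works address related questions. Monmarché, Schreiber and Strickler [5] expand Lyapunov exponents of positive systems around the slow and fast switching limits. Chitour et al. [6] compare the worst deterministic and the worst Markovian switching among given matrices. For static random digraphs, Benaych-Georges, Bordenave and Knowles [7] and Han [9] bound the spectral radius of the centered matrix, while Hazra and Passuello [8] study outliers produced by a mean of finite rank. These results do not determine the worst timing compatible with a given aggregated network. Moreover, for non-normal matrices, a bound on the spectral radius of the centered part does not control the Perron root of the sum.

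In this paper, we study that worst timing. First, we show that non-exponential inter-switching times can raise the growth rate of a directed network by a power of $n$. This cannot happen in undirected networks. Second, we give a stability test that is optimal up to logarithmic factors for every strongly connected aggregated network. Third, we find the exact polynomial order of the largest underestimate that aggregation can produce. These three results assume homogeneous rates. Fourth, for heterogeneous rates, we give a matrix-measure condition without the variance term of [1, Theorem 3.2].

Our upper bounds rest on the weights of short cycles. Such weights were used to control static spectral radii in [9], [10]. The expected extension counts in our proofs are familiar from polynomial concentration [11]. Our examples use the standard device of repeating a block until a rare event occurs in some copy, as in [9].

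The remaining sections are as follows. Section 2 describes the model and the problem, Section 3 states the results, and Section 4 gives examples. The main proofs are collected in Section 5.

## 2 Preliminaries and Problem Statement

### 2.1 Notation

Throughout, $n\ge2$, logarithms are natural, and inequalities between matrices or vectors are entrywise. We write $\eta(M)$ for the largest real part of an eigenvalue of $M$, which is the Perron root when $M\ge0$. The matrix measure is $\mu(M)=\eta(M+M^\top)/2$.

An *arc* $e=(i,j)$, with $i\ne j$, indexes the entry $M_e=M_{ij}$. A *walk* $(i_0,\dots,i_q)$ uses the arcs $(i_{j-1},i_j)$. It is a *path* if its nodes are distinct, and $q=0$ is allowed. An *$\ell$-cycle* is the arc set of a closed walk of length $\ell$ through $\ell$ distinct nodes. For a path or a set of arcs $S$, let $M_S=\prod_{e\in S}M_e$.

If $M\ge0$ and $r>\eta(M)$, then $\phi=(rI-M)^{-1}\mathbf 1$ satisfies

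$$\phi>0,\qquad M\phi\le r\phi. \tag{1}$$

The norm $\|H\|_\phi=\max_i\sum_j|H_{ij}|\phi_j/\phi_i$ is submultiplicative. We also use the fact that $(M^q)_{ii}\le\eta(M)^q$ for $M\geq0$.

### 2.2 Spreading Processes over Arc-Independent Networks

**Definition 2.1** ([1]). An *aggregated-Markovian arc-independent* (AMAI) network is a matrix process $A(t)$ with zero diagonal and entries $A_e(t)=g_e(\theta_e(t))$. The hidden processes $\theta_e$ are independent, irreducible, finite-state Markov processes in continuous time, and the functions $g_e$ take values in $\{0,1\}$.

Constant entries are allowed. We call the network *Markovian* if each nonconstant $A_e$ is a two-state Markov process, so that its on and off times are exponential. We take the hidden processes to be stationary on $\mathbb R$. The *aggregated matrix* is $\bar A=E[A(0)]$. It can be any matrix with zero diagonal and entries in $[0,1]$.

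Let $B=\operatorname{diag}(\beta_i)$ and $D=\operatorname{diag}(\delta_i)$ contain the positive infection and recovery rates. The linearized SIS model is

$$\Sigma:\quad \dot p(t)=(BA(t)-D)p(t).$$

For $M=BA-D$ or $M=A$, let $\Phi(t)$ be the transition matrix of $\dot p=M(t)p$ over $[0,t]$. By the subadditive ergodic theorem [12], for any submultiplicative norm, almost surely

$$\lambda(M):=\lim_{t\to\infty}\frac{\log\|\Phi(t)\|}{t}=\inf_{t>0}\frac{E[\log\|\Phi(t)\|]}{t}. \tag{2}$$

Every joint hidden state has positive stationary probability, so the limit is the same from all initial states. Thus $\Sigma$ is almost surely exponentially stable if and only if $\lambda(BA-D)<0$.

The sum of the entries of $\Phi(t)$ has the expansion

$$Z(t)=\sum_{(i_0,\dots,i_q)}\ \int_{t>t_1>\dots>t_q>0}\ \prod_{j=0}^q e^{-\delta_{i_j}\tau_j}\prod_{j=1}^q (BA(t_j))_{i_{j-1}i_j}\,dt_1\cdots dt_q. \tag{3}$$

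Here $\tau_j=t_j-t_{j+1}$ are the *sojourn times*, with $t_0=t$ and $t_{q+1}=0$. In the Laplace transform of (3), the sojourn times range independently over $(0,\infty)$. For $M=A$, take $B=I$ and $D=0$.

### 2.3 Problem Statement

Our question is the following: *given only the aggregated matrix, how fast can the infection grow, and do non-exponential inter-switching times change the answer?* Define

$$\Gamma(\bar A)=\sup\{\lambda(A): A\text{ is an AMAI network with aggregated matrix }\bar A\},$$

and let $\Gamma_{\rm M}(\bar A)$ be the same supremum over Markovian networks.

Rescaling time gives $\lambda(\beta A-\delta I)=\beta\lambda(A(\cdot/\beta))-\delta$. Hence, with homogeneous rates, $\Sigma$ is stable for every timing if $\delta/\beta>\Gamma(\bar A)$, and unstable for some timing if $\delta/\beta<\Gamma(\bar A)$.

Our lower bounds combine the known slow and fast switching limits (see [5]) in the following form.

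**Lemma 2.2.** *Let $Y$ have independent entries in $[0,1]$, with $E[Y]\le\bar A$. Let $\eta_1(Y)$ be the Perron root of the strongly connected component of node 1. Then*

$$\Gamma(\bar A)\ge E[\eta_1(Y)].$$

*If $E[Y]=\bar A$ and each $Y_e$ has at most one nonzero value, the bound already holds for the supremum over networks with at most three hidden states per arc.*

*Proof.* Suppose first that $Y$ takes finitely many values and $E[Y]=\bar A$. Give arc $e$ the hidden state $(y,a)$ and set $A_e=a$. At rate $1/\omega$, redraw $y$ from the law of $Y_e$ and then $a$ from the Bernoulli law with mean $y$. At rate $\omega$, redraw only $a$. This process is irreducible on its states of positive stationary probability. In the case singled out in the lemma, there are at most three such states.

Fix $T$ and let $\omega\to\infty$. With probability tending to one, no $y$ is redrawn during $[0,T]$. The law of large numbers gives $\int_0^tA\to tY$ uniformly on $[0,T]$, in probability. Since the coefficients are bounded, $\Phi(T)\to e^{TY}$ in distribution.

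The entry $\Phi_{11}$ is supermultiplicative over consecutive intervals, so $\lambda(A)\ge T^{-1}E[\log\Phi_{11}(T)]$. As $1\le\Phi_{11}(T)\le e^{nT}$, we obtain

$$\Gamma(\bar A)\ge T^{-1}E[\log(e^{TY})_{11}].$$

The right side is increasing and continuous in $Y$. The inequality therefore extends to general $Y$, by rounding its entries down to a finite grid and then raising them to have mean $\bar A$. Now let $T\to\infty$ and use bounded convergence. ∎

Taking $Y=\bar A$ and relabeling the nodes shows that $\Gamma(\bar A)\ge\eta(\bar A)$.

## 3 Stability of Spreading Processes under Worst-Case Timing

In this section, we state and discuss the main results.

### 3.1 Exponential versus General Inter-Switching Times

**Theorem 3.1.** *There is a constant $C$ with the following property. For infinitely many $n$, there is an irreducible $n\times n$ aggregated matrix with $\eta(\bar A)\le2$ and $E[\eta(A(0))]\le3$ such that*

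$$\Gamma_{\rm M}(\bar A)\le C\log n,$$

*whereas some AMAI network with this aggregated matrix and at most three hidden states per arc has $\lambda(A)\ge n^{3/20}/2$.*

*Proof.* See Subsection 5.1. ∎

Thus the aggregated network, the average snapshot and all exponential timings can simultaneously underestimate the growth rate by a power of $n$.

### 3.2 Stability Conditions: One Random Matrix

Let $U_{ij}$ be independent and uniform on $(0,1)$, and define

$$A^*_{ij}=\min\{1,\bar A_{ij}/U_{ij}\},\qquad R(\bar A)=E[\eta(A^*)].$$

**Theorem 3.2.** *For every irreducible aggregated matrix,*

$$\frac{R(\bar A)}{7\log(2n)}\le\Gamma(\bar A)\le11R(\bar A)\log(2n).$$

*The upper bound does not require irreducibility.*

*Proof.* See Subsection 5.2. ∎

Since $0\le\eta(A^*)\le n$, averaging $O(n^2)$ sampled Perron roots estimates $R(\bar A)$ to within one with probability $0.99$.

### 3.3 The Error of the Aggregated Network

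For $2\le r\le n-1$, let $\Gamma(n,r)$ be the supremum of $\Gamma(\bar A)$ over $n\times n$ aggregated matrices with $\eta(\bar A)\le r$. Define

$$\Psi_\ell=(nr^\ell)^{\frac{\ell-2}{\ell(\ell-1)}},\qquad \Psi=\sup_{\ell\ge3}\Psi_\ell,\qquad L=\left\lceil\frac{\log n}{\log(2\Psi/r)}\right\rceil,$$

where $\ell$ is an integer. Notice that $\Psi\ge\max\{r,n^{1/6}\}$.

**Theorem 3.3.** *For $2\le r\le n-1$,*

$$\Psi/13\le\Gamma(n,r)\le34L\Psi.$$

*Here $L\le\lceil\log_2n\rceil$, and $L\le\lceil4/\varepsilon\rceil^2$ if $r\le n^{1-\varepsilon}$ with $\varepsilon>0$. In particular, $\Gamma(n,2)=\Theta(n^{1/6})$.*

*Proof.* See Subsection 5.3. ∎

Writing $r=n^\alpha$, we have $\Psi=n^{f(\alpha)}$, where

$$f(\alpha)=\alpha+\sup_{\ell\ge3}\frac{\ell(1-\alpha)-2}{\ell(\ell-1)}. \tag{4}$$

The length $\ell$ is optimal for $1-4/\ell\le\alpha\le1-4/(\ell+1)$. Thus $f$ has infinitely many linear pieces, and $f(\alpha)>\alpha$ for every $\alpha<1$. For instance, $f(0)=1/6$ and $f(1/2)=15/28$.

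**Remark 3.4.** Undirected networks with independent edges behave differently. Let $d$ be the largest row sum of $\bar A$. Then [1, Proposition 5.7] and the norm bound of [13] give

$$\lambda(A)\le E[\eta(A(0))]\le\eta(\bar A)+O(\sqrt d+\sqrt{\log n}).$$

Exponential timings reach $\eta(\bar A)$ in the fast limit. In the slow limit they reach at least $\sqrt d-1$, through the star at one node. Hidden states therefore gain at most a constant factor and an additive $O(\sqrt{\log n})$. Since $d\le r\sqrt n$, with near equality for a star, the undirected analogue of (4) is $\max\{\alpha,1/4+\alpha/2\}$.

### 3.4 Stability Conditions: No Variance Term

Theorem 3.3 shows that $\eta(\bar A)$ cannot replace $\mu(\bar A)$ in a stability condition at a merely logarithmic cost. Once the matrix measure is used, however, the variances of the arcs are not needed.

**Theorem 3.5.** *Let $\bar\beta=\max_i\beta_i$. For every AMAI network and every $0<\varepsilon\le1$,*

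$$\lambda(BA-D)\le\mu(e^{2\varepsilon}B\bar A-D)+\bar\beta\left(\frac2\varepsilon+\sqrt{\frac{6\log n}{\varepsilon}}\right).$$

*Consequently, $\Gamma(\bar A)/\eta(\bar A)\to1$ along any sequence of normal aggregated matrices with $\eta(\bar A)/\sqrt{\log n}\to\infty$.*

*Proof.* See Subsection 5.4. ∎

## 4 Illustrative Examples

**Example 4.1** (Ring of modules). Fix integers $\ell\ge3$, $m\ge1$, $N\ge2$, and a probability $p>0$. Each module $j=1,\dots,N$ has two nodes $a_j,b_j$ and $\ell-2$ layers of $m$ nodes. Arrange these in the order $b_j$, first layer, …, last layer, $a_j$, and permanently include all arcs from each group to the next. The arc $(a_j,b_j)$ switches and has mean $p$. Permanent arcs $(a_j,a_{j+1})$, with indices modulo $N$, join the modules in a ring. Node 1 is $a_1$.

We claim that

$$\eta(\bar A)\le r\qquad\text{if } r\ge2\text{ and } pm^{\ell-2}\le r^\ell/2. \tag{5}$$

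Set $\phi=1$ on the ring, and $\phi=m^{h-1}/r^h$ at the other nodes lying $h$ steps before $a_j$. Off the ring, $\bar A\phi=r\phi$. On the ring, $\bar A\phi=1+pm^{\ell-2}/r^{\ell-1}\le r$. This proves (5).

Suppose now that $Np\le1$. On each switching arc, let $Y_e=Np$ with probability $1/N$ and $Y_e=0$ otherwise. Elsewhere let $Y=\bar A$. With probability at least $1-e^{-1}$, some switching arc has positive weight. Its module then has Perron root $(Npm^{\ell-2})^{1/\ell}$. By Lemma 2.2, with at most three hidden states per arc,

$$\Gamma(\bar A)\ge(1-e^{-1})(Npm^{\ell-2})^{1/\ell}. \tag{6}$$

In the corresponding timing, an arc is dormant for long periods and flickers during the rest. Flickering stretches its fixed budget of on-time, so that some module is active most of the time.

The variances of the arcs at each node sum to at most $1/N$. Hence large size and low variability, which favor aggregation in the undirected analysis of [1], do not make it accurate for directed networks.

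**Example 4.2** (Symmetric aggregated matrices). Consider a two-way star whose arcs have mean $r/\sqrt{n-1}\le1$, so that $\eta(\bar A)=r$. We have $\mu(A(0))\ge\frac12\sqrt{X}$, where $X$ is the row sum of the center. Any test based on $E[\mu(A(0))]$ therefore needs $\delta/\beta$ of order at least $n^{1/4}\sqrt r$. For $r=\log n$, Theorem 3.5 gives the correct value $(1+o(1))\log n$.

The scale $\sqrt{\log n}$ in that theorem is optimal. Fix $p\in(0,1)$ and take $\lceil kp^{-k^2}\rceil$ complete digraphs on $k$ nodes, with all arc means equal to $p$. Join one node from each in a permanent two-way ring. As $k\to\infty$, we have $\eta(\bar A)\sim pk$ and $\log n\sim k^2\log(1/p)$. In a snapshot, some block has all its arcs on with probability at least $1-e^{-k}$. Lemma 2.2 thus gives $\liminf\Gamma(\bar A)/\eta(\bar A)\ge1/p$. Yet $\eta(\bar A)/\sqrt{\log n}\to p/\sqrt{\log(1/p)}$, which can be any positive constant.

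## 5 Proofs of Main Results

### 5.1 Proof of Theorem 3.1

For an integer $k\ge2$, use Example 4.1 with

$$\ell=4,\qquad m=k^2,\qquad N=k^3,\qquad p=k^{-4}.$$

Then $n=2k^5+2k^3\le3k^5$. By (5), $\eta(\bar A)\le2$. The bound in (6) is $(1-e^{-1})k^{3/4}>n^{3/20}/2$, which proves the last assertion of the theorem.

Let $A^+$ be the matrix with all switching arcs on. By (5), $\eta(A^+)\le2k$. A snapshot has Perron root one unless some switching arc is on, which has probability at most $Np=1/k$. Hence $E[\eta(A(0))]\le3$.

Now consider any Markovian timing. Below, $C$ denotes absolute constants. Let $\gamma_e$ be the sum of the two transition rates of a switching arc $e$. Call $e$ *fast* if $\gamma_e\ge2k$, and *slow* otherwise. Let $Z^{\rm f}(t)$ be the sum (3), with $B=I$ and $D=0$, for the network with the slow arcs deleted.

**Fast arcs.** If a walk uses a fast arc $e$ at times $s_1>\dots>s_q$, the Markov property gives

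$$E\Big[\prod_jA_e(s_j)\Big]\le p\prod_{j<q}\big(p+e^{-2k(s_j-s_{j+1})}\big).$$

Between consecutive uses of $e$, the walk completes a pass through the module. The elapsed time includes four sojourns: one at the module's node $b$, two in the layers, and one at its node $a$. The expected integrand in (3) is therefore at most the product, over all complete passes, of $p+e^{-2k\tau}$, where $\tau$ is the sum of these four sojourn times.

Take the Laplace transform at $s=2$. A step along the ring contributes $1/2$. A complete pass, summed over its $k^4$ routes, contributes at most

$$k^4\big(p\,2^{-4}+(2k)^{-4}\big)=1/8.$$

Every walk is a sequence of such moves, preceded and followed by at most three further arcs. Since $1/2+1/8<1$, the transform of $E[Z^{\rm f}]$ is at most $n^C$. As $Z^{\rm f}$ is nondecreasing,

$$E[Z^{\rm f}(1)]\le n^C. \tag{7}$$

For $A^+$, take the transform at $s=2k$. The two moves contribute $1/(2k)$ and $1/16$, and the same argument gives

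$$\mathbf 1^\top e^{tA^+}\mathbf 1\le n^Ce^{2kt}. \tag{8}$$

**Slow arcs.** Let $\mathcal B\subset[0,1]$ be the set of times at which some slow arc is on, and let $\nu$ be its number of components. A slow arc switches on with frequency $\gamma_ep(1-p)\le2kp$. Thus

$$E|\mathcal B|\le1/k,\qquad E[\nu]\le Np(1+2k)\le3.$$

On each component of $\mathcal B$, apply (8). On each of the at most $\nu+1$ remaining intervals, the entries of the transition matrix sum to at most $Z^{\rm f}(1)$. Since $\nu$ and $Z^{\rm f}$ are independent, (2), (7) and Jensen's inequality yield

$$\lambda(A)\le E[\log Z(1)]\le4\log E[Z^{\rm f}(1)]+3C\log n+2=O(\log n).\qquad∎$$

### 5.2 Proof of Theorem 3.2

Write $R=R(\bar A)$.

**Upper bound.** Fix $r>\eta(\bar A)$, take $\phi$ from (1) for $\bar A$, and set $h=1/(4r)$. For an interval $J$, let $X^J=\int_JA(t)\,dt$, and let $\Phi^J$ be the transition matrix over $J$. Call $J$ *good* if $\eta(X^J)\le1/2$.

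For a good interval, dropping the time ordering in the expansion of $\Phi^J$ gives $\Phi^J\le(I-X^J)^{-1}$. The diagonal entries of this inverse are at most 2. By loop erasure, every walk is a path with a closed walk attached at each of its nodes. Therefore

$$\|\Phi^J\|_\phi\le2(1+\xi_J),\qquad \xi_J=\sum_{q\ge1}\ \sum_{\text{paths }\gamma=(i_0,\dots,i_q)}2^qX^J_\gamma\,\frac{\phi_{i_q}}{\phi_{i_0}}.$$

In particular, $\log\|\Phi^J\|_\phi\le\log(2n)+\xi_J/n$. The quantity $\xi_J$ is superadditive in $J$. Since the arcs of a path are independent,

$$E[\xi_{[0,h]}]\le n\sum_{q\ge1}(2hr)^q=n.$$

Starting from $[0,h]$, repeatedly bisect every interval that is not good. This terminates because $\eta(X^J)\le n|J|$. Let $\nu$ be the final number of intervals.

The entries of $X^J/|J|$ are independent, lie in $[0,1]$, and have means $\bar A_e$. For $0<y\le1$, Markov's inequality gives

$$\Pr(X^J_e/|J|\ge y)\le\min\{1,\bar A_e/y\}=\Pr(A^*_e\ge y).$$

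Hence $\eta(X^J)/|J|$ is stochastically dominated by $\eta(A^*)$. Each bisection adds one interval, so

$$E[\nu]\le1+\sum_{j\ge0}2^j\Pr\big(\eta(A^*)>2^{j-1}/h\big)\le1+4hR.$$

By (2),

$$\lambda(A)\le\frac{E[\nu]\log(2n)+1}{h}\le4(r+R)\log(2n)+4r.$$

Let $r\downarrow\eta(\bar A)$. Since $A^*\ge\bar A$, we have $\eta(\bar A)\le R$. The upper bound follows from $4\le3\log(2n)$.

**Lower bound.** Put $u=n^{-2}$ and

$$Y_e=\min\Big\{1,\frac{\bar A_e}{\max\{U_e,u\}}\Big\},\qquad V_e=\max\{1,u/U_e\},$$

so that $A^*_e\le V_eY_e$. A walk cannot use the same arc twice in succession. Multiplying one off-diagonal entry by $V\ge1$ therefore multiplies the Perron root by at most $\sqrt V$. It follows that $\eta(A^*)\le\eta(Y)\prod_e\sqrt{V_e}$.

We have $E[\sqrt{V_e}]=1+u$. Let $E'$ denote expectation under the density $\prod_e\big(\sqrt{V_e}/(1+u)\big)$. Under this law the entries of $Y$ remain independent, and $E'[Y_e]\le(2+2\log n)\bar A_e$. Also, $Y\ge\bar A$ is irreducible. Applying Lemma 2.2 to $Y/(2+2\log n)$ gives

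$$R\le(1+u)^{n^2}E'[\eta(Y)]\le e(2+2\log n)\Gamma(\bar A)\le7\,\Gamma(\bar A)\log(2n).\qquad∎$$

### 5.3 Proof of Theorem 3.3

We first bound the growth rate by the weights of short cycles. For $\sigma>0$, define

$$X(t)=\int_0^\infty e^{-\sigma u}A(t-u)\,du.$$

Let $Y^{(i)}(t)$ be the matrix $\sigma X(t)$ with its $i$th row replaced by that of $A(t)$. For each $i$, this matrix has independent entries in $[0,1]$ and mean $\bar A$. Set

$$T_{i,\ell}(t)=\sum_{\ell\text{-cycles }C\text{ through }i}Y^{(i)}_C(t).$$

In the next two statements it suffices, by continuity, to treat $r>\eta(\bar A)$. We then take $\phi$ from (1).

**Proposition 5.1.** *For $r\ge\eta(\bar A)$, $\sigma>0$ and any integer $L\ge1$,*

$$\lambda(A)\le(L-1)\sigma+nr^L\sigma^{1-L}+\sum_{\ell=2}^L\sigma^{1-\ell}E\big[\max_iT_{i,\ell}(0)\big].$$

*Proof.* Define the vector $v(t)$ by

$$v_i(t)=\sum_{q=0}^{L-1}\ \sum_{\text{paths }\gamma=(i_0=i,\dots,i_q)}X_\gamma(t)\,\phi_{i_q}.$$

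It is at least $\phi$ and is bounded above by a constant. Expand $(Av)_i$ as a sum over an arc $(i,i_1)$ followed by a path $(i_1,\dots,i_q)$, where $q\le L$. There are three kinds of terms.

1. *The path avoids $i$ and $q<L$.* Since $\dot X=A-\sigma X$, the product rule shows that these terms sum to at most $\dot v_i+(L-1)\sigma v_i$, for almost every $t$.
2. *The path avoids $i$ and $q=L$.* Write the sum of these terms as $\zeta_i\phi_i$. The $L$ arcs are distinct, so $E[\zeta_i]\le r^L\sigma^{1-L}$ by (1).
3. *The path meets $i$, say $i_\ell=i$.* The term splits into an $\ell$-cycle through $i$ and a path from $i$. These terms sum to at most $v_i\sum_{\ell=2}^L\sigma^{1-\ell}T_{i,\ell}$.

Hence $Av\le\dot v+c(t)v$, where $c$ is the stationary process

$$c=(L-1)\sigma+\sum_i\zeta_i+\sum_{\ell=2}^L\sigma^{1-\ell}\max_iT_{i,\ell}.$$

The comparison principle for positive systems gives $\Phi(t)\phi\le v(t)\exp\int_0^tc$. By (2), $\lambda(A)\le E[c(0)]$. ∎

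The next inequality produces the exponents in Theorem 3.3. It limits how often a set of arcs can have many completions to a cycle.

**Lemma 5.2.** *Let $\ell\ge3$, $\kappa=1/(\ell-2)$ and $r\ge\eta(\bar A)$. For a set $S$ of arcs, let $W(S)=\sum_{C\supseteq S}\bar A_{C\setminus S}$, where $C$ ranges over $\ell$-cycles. Then*

$$\sum_{S\ne\emptyset}\bar A_S\,W(S)^{1+\kappa}\le2^\ell\ell^4\,nr^\ell.$$

*Proof.* View a closed walk as a labeling $(x_j)_{j\in\mathbb Z_\ell}$ whose step $j$ is $(x_j,x_{j+1})$. Fix a nonempty $K\subseteq\mathbb Z_\ell$. Call the positions in $K\cup(K+1)$ *pinned* and the others *free*. At most $\ell-2$ positions are free. For a labeling $x$ of the pinned positions, put

$$P(x)=\prod_{j\in K}\bar A_{x_jx_{j+1}},\qquad W_K(x)=\sum_{\text{free labels}}\ \prod_{j\notin K}\bar A_{x_jx_{j+1}}.$$

We claim that

$$\sum_xP(x)W_K(x)^{1+\kappa}\le\ell\,nr^\ell. \tag{9}$$

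The terms with $W_K(x)\le1$ sum to at most $\operatorname{tr}\bar A^\ell\le nr^\ell$.

Suppose that $W_K(x)>1$, and normalize its summands to a probability distribution on the free labels. Each atom has mass at most $1/W_K(x)$, so the entropy is at least $\log W_K(x)$. By subadditivity, the marginal $\pi$ at some free position has entropy $H\ge\kappa\log W_K(x)$. Jensen's inequality gives $(\sum_w\sqrt{\pi(w)})^2\ge e^H$. Consequently,

$$W_K(x)^{1+\kappa}\le\sum_{j\text{ free}}\Big(\sum_w\sqrt{W_{K,j}(x,w)}\Big)^2, \tag{10}$$

where $W_{K,j}(x,w)$ is the part of $W_K(x)$ with $x_j=w$.

Fix a free position $j$. Cutting the closed walk at $j$ and at one pinned position gives a factorization $W_{K,j}(x,w)=f_x(w)g_x(w)$. Here $f_x$ accounts for the stretch entering position $j$, and $g_x$ for the stretch leaving it. If the two stretches are given different labels at $j$, the closed walk opens into a walk of length $\ell$. Thus

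$$\sum_xP(x)\,g_x(w)f_x(w')=(\bar A^\ell)_{ww'}.$$

By the inequality of arithmetic and geometric means,

$$\sqrt{W_{K,j}(x,w)W_{K,j}(x,w')}\le\frac12\Big(g_x(w)f_x(w')\frac{\phi_{w'}}{\phi_w}+g_x(w')f_x(w)\frac{\phi_w}{\phi_{w'}}\Big).$$

Multiply by $P(x)$ and sum over $x,w,w'$. By (1), the result is at most $\sum_w(\bar A^\ell\phi)_w/\phi_w\le nr^\ell$. Together with (10), this proves (9).

Say that $(K,x)$ *represents* $S$ if the steps in $K$ list each arc of $S$ exactly once. In that case $P(x)=\bar A_S$. A set $S$ has at most $\ell^\ell$ representations, and $W(S)$ is at most the sum of $W_K(x)$ over them. Since $\ell^{\ell\kappa}\le\ell^3$, Hölder's inequality gives

$$W(S)^{1+\kappa}\le\ell^3\sum_{(K,x)\text{ representing }S}W_K(x)^{1+\kappa}.$$

Each pair $(K,x)$ represents at most one set. Summing (9) over the fewer than $2^\ell$ choices of $K$ completes the proof. ∎

We now pass from completions to the random cycle weights by a size-biasing argument.

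**Lemma 5.3.** *If $\eta(\bar A)\le r$ and $2\le r\le n-1$, then $E[\max_iT_{i,\ell}(0)]\le(17\Psi)^\ell$ for every $\ell\ge2$.*

*Proof.* Write $T_i=T_{i,\ell}(0)$, and note that $E[T_i]\le(\bar A^\ell)_{ii}\le r^\ell$.

For $\ell=2$, the variable $T_i$ is a sum of independent variables in $[0,1]$, so $E[e^{T_i}]\le e^{2r^2}$. Since $\log n\le3n^{1/3}$,

$$E[\max_iT_i]\le\log n+2r^2\le5\Psi^2.$$

Let $\ell\ge3$, and put $\psi(t)=(t-2r^\ell)_+^\kappa$. For a cycle $C$ through $i$, let $T_i^C$ be the value of $T_i$ after the entries on $C$ are set to one. By monotonicity and independence,

$$E[Y^{(i)}_C\psi(T_i)]\le\bar A_C\,E[\psi(T_i^C)].$$

Let $O_C$ be the contribution to $T_i^C$ from cycles that share an arc with $C$. Then $T_i^C\le T_i+O_C$ and $E[O_C]\le\sum_{\emptyset\ne S\subseteq C}W(S)$. Since $t\mapsto t^\kappa$ is concave and subadditive,

$$E[\psi(T_i^C)]\le E[\psi(T_i)]+\sum_{\emptyset\ne S\subseteq C}W(S)^\kappa.$$

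Summing over $C$ gives

$$E[T_i\psi(T_i)]\le r^\ell E[\psi(T_i)]+\sum_{C\text{ through }i}\bar A_C\sum_{\emptyset\ne S\subseteq C}W(S)^\kappa.$$

Because $\psi$ vanishes below $2r^\ell$, the first term on the right is at most half the left side. We absorb it, sum over $i$, and apply Lemma 5.2:

$$\sum_iE\big[(T_i-2r^\ell)_+^{1+\kappa}\big]\le2\ell\sum_{S\ne\emptyset}\bar A_SW(S)^{1+\kappa}\le2^{\ell+1}\ell^5nr^\ell\le16^\ell nr^\ell.$$

As $1/(1+\kappa)=(\ell-2)/(\ell-1)$, we conclude that

$$E[\max_iT_i]\le2r^\ell+(16^\ell nr^\ell)^{\frac{\ell-2}{\ell-1}}\le(2+16^\ell)\Psi^\ell\le(17\Psi)^\ell.\qquad∎$$

*Proof of Theorem 3.3.* Apply Proposition 5.1 with $\sigma=34\Psi$ and the value of $L$ in the theorem. By Lemma 5.3, the sum over cycle lengths is at most $\sigma\sum_{\ell\ge2}2^{-\ell}=\sigma/2$. By the choice of $L$,

$$nr^L\sigma^{1-L}\le17^{-L}\sigma\le\sigma/2.$$

Thus $\lambda(A)\le L\sigma=34L\Psi$.

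The first bound on $L$ follows from $\Psi\ge r$. If $r\le n^{1-\varepsilon}$, taking $\ell=\lceil4/\varepsilon\rceil$ in (4) gives $\Psi/r\ge n^{2/\ell^2}$, and hence $L\le\ell^2$.

We turn to the lower bound. If $\Psi\le2r$, a permanent complete digraph on $\lfloor r\rfloor+1$ nodes gives $\Gamma(n,r)\ge r/2\ge\Psi/4$. Here and below, unused nodes are left isolated.

Otherwise, take any $\ell$ with $\Psi_\ell>2r$, and put $x=(nr^\ell)^{1/(\ell-1)}$. Then

$$\Psi_\ell=x^{(\ell-2)/\ell},\qquad x\ge4,\qquad n/x=(\Psi_\ell/r)^\ell\ge2^\ell.$$

Use Example 4.1 with $m=\lfloor x/4\rfloor$, $N=\lfloor n/(\ell m)\rfloor\ge2$ and $p=1/N$. It has at most $N\ell m\le n$ nodes, and

$$pm^{\ell-2}\le\frac{2\ell m^{\ell-1}}{n}\le\frac{2\ell}{4^{\ell-1}}\,r^\ell\le\frac{r^\ell}2.$$

By (5), $\eta(\bar A)\le r$. Since $m\ge x/8$, (6) gives $\Gamma(\bar A)\ge(1-e^{-1})\Psi_\ell/8\ge\Psi_\ell/13$. Taking the supremum over $\ell$ proves the lower bound. Finally, for $r=2$ we have $n^{1/6}\le\Psi\le2n^{1/6}$. ∎

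**Remark 5.4.** For static matrices, the factor $L$ disappears. Let $Y$ have zero diagonal and independent entries in $[0,1]$, with $\eta(E[Y])\le r$ and $2\le r\le n-1$. Repeat the proof of Proposition 5.1 with $A(t)\equiv Y$ and $L=n$. Terms of the first kind sum to at most $\sigma v_i$, and there are none of the second kind. Lemma 5.3, which uses only independence and the means, then gives

$$E[\eta(Y)]\le51\Psi.$$

Snapshots of the networks above show that the supremum of $E[\eta(Y)]$ over such matrices is at least $\Psi/13$.

### 5.4 Proof of Theorem 3.5

Rescale time so that $\bar\beta=1$. Put

$$P=B\bar A,\qquad Q=e^{2\varepsilon}P,\qquad s_k=\mu(Q-D)+2/\varepsilon+\sqrt k.$$

Since $\mu(Q-D)\ge-\min_i\delta_i$, all the numbers $s_k+\delta_i$ are positive. Let $Z_k(t)$ be the part of (3) coming from walks with exactly $k$ distinct arcs. We first show that

$$\int_0^\infty e^{-s_kt}E[Z_k(t)]\,dt\le\frac{n\varepsilon}{2}\,e^{-\varepsilon k}. \tag{11}$$

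Identify a set $F$ of at most $k$ arcs with its adjacency matrix, whose spectral norm is at most $\sqrt k$. Then $\mu(Q+F-D-s_kI)\le-2/\varepsilon$. Hence

$$G_F=(s_kI+D-Q-F)^{-1}=\int_0^\infty e^{t(Q+F-D-s_kI)}\,dt$$

is nonnegative and has spectral norm at most $\varepsilon/2$.

Let $g_F=G_F\mathbf 1$. Suppose that $|F|<k$ and that $F'$ is obtained by adding a new arc $(i,j)$ to $F$. The resolvent identity gives $g_{F'}(j)=g_F(j)+(G_F)_{ji}\,g_{F'}(j)$, so

$$g_{F'}(j)\le\frac{g_F(j)}{1-\varepsilon/2}\le e^\varepsilon g_F(j). \tag{12}$$

Given $F$, assign to a walk the weight $\prod_j(s_k+\delta_{i_j})^{-1}$, multiplied by $e^\varepsilon P_{ab}$ for each distinct arc $(a,b)$ it uses outside $F$. Let $h_q(i,F)$ be the total weight of the walks from $i$ that have fewer than $q$ steps and use at most $k-|F|$ distinct arcs outside $F$. Then $h_0=0$, and

$$(s_k+\delta_i)h_{q+1}(i,F)=1+\sum_{j:(i,j)\in F}h_q(j,F)+\sum_{j:(i,j)\notin F}e^\varepsilon P_{ij}\,h_q\big(j,F\cup\{(i,j)\}\big),$$

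where the last sum is absent when $|F|=k$.

Assume that $h_q(\cdot,F)\le g_F$ for all $F$. By (12), the right side is then at most

$$1+(Fg_F)_i+(Qg_F)_i=(s_k+\delta_i)g_F(i).$$

By induction, $h_q(\cdot,F)\le g_F$ for all $q$.

The entries of $BA(t)$ are independent processes with values in $[0,1]$. Their expected product along a walk is therefore at most the product of the entries of $P$ over its distinct arcs, whatever the times. The left side of (11) is thus at most $e^{-\varepsilon k}\mathbf 1^\top G_\emptyset\mathbf 1$. This proves (11).

Let $\lambda=\lambda(BA-D)$ and $x=\lambda-s_0$. We may assume that $x>0$. Since $\lambda\le n-\min_i\delta_i$, we have $x\le n$. By (2) and Jensen's inequality, $E[Z(t)]\ge e^{\lambda t}$ for all $t$. Using (11) and $\sqrt k\,T\le\varepsilon k/2+T^2/(2\varepsilon)$, we obtain

$$\frac{e^{xT}-1}{x}\le\int_0^Te^{-s_0t}E[Z(t)]\,dt\le\frac{n\varepsilon}2\sum_{k\ge0}e^{\sqrt kT-\varepsilon k}\le\frac{3n}2\,e^{T^2/(2\varepsilon)}.$$

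The choice $T=\varepsilon x$ gives $e^{\varepsilon x^2/2}\le1+3n^2/2\le n^3$, which is the stated bound.

For the last assertion, take $B=D=I$ and let $\varepsilon\to0$ sufficiently slowly. Then use $\mu(\bar A)=\eta(\bar A)$ for normal matrices, together with $\Gamma(\bar A)\ge\eta(\bar A)$. ∎

## 6 Conclusion and Discussion

We have studied the worst timing of independent arcs with prescribed time averages. In directed networks, the hidden states introduced in [1] can change the growth rate by a power of $n$. For strongly connected networks with homogeneous rates, one $n\times n$ random matrix captures the worst case up to logarithmic factors. The largest possible underestimate from aggregation follows the exponent law (4).

All these results concern the linear model $\Sigma$. Since $\Sigma$ dominates the infection probabilities, our stability conditions also apply to the stochastic SIS process. Our unstable examples, however, do not imply that the stochastic process survives for a long time.

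Two questions remain open. The first is whether the factor $L$ in Theorem 3.3 can be replaced by a constant when $r=n^{1-o(1)}$. The second is whether Theorem 3.5 can be sharpened to the additive bound $\Gamma(\bar A)\le\mu(\bar A)+O(\sqrt{\log n})$.
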